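\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Sharp thresholds for eigenvector phase retrieval]{Eigenvector Phase Retrieval: sharp worst-case thresholds for the number of\\ matrix-vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steinerberger and Wu asked how much it helps, when solving $Ax=\lambda x$, to know the absolute values $|x_i|$, and whether $51\%$ of the signs are easier to find than all of them. We answer both questions in the worst case, with cost measured in matrix-vector products. Suppose the $|x_i|$ are at least inverse polynomial in $n$, and consider all matrices of norm at most 1 with spectral gap at least $n^{-c}$, for a sufficiently large constant $c$. Computing $x$ from scratch takes $(1-o(1))n$ products. If $A$ is real and the $|x_i|$ are known to $b$ binary digits, $\log n\ll b\ll n$, the threshold is $n/b$: slightly more products determine every sign, and with slightly fewer no algorithm finds $51\%$. With $4n^2$ digits, one product and polynomial time suffice. If $A$ is complex, even exact absolute values only lower the threshold to $n/2$. All the lower bounds follow from one statement, which applies to arbitrary prior information about $x$: there are matrices with inverse polynomial gap for which $q$ adaptive products reveal no more than $q+2$ random hyperplanes through $x$.
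\end{abstract}

\maketitle

\section{Introduction}
Suppose that $\lambda$ is a known simple eigenvalue of an $n\times n$ matrix $A$ and that we are handed the absolute values of the entries of its eigenvector $x$. What remains to be found are the signs, or phases, in $x_i=\eps_i|x_i|$. Steinerberger and Wu \cite{sw} introduced this problem and gave a randomized iteration for real $A$ whose rate depends on a spectral gap. They asked the first two of the following questions and set the third aside.
\begin{quote}
\textbf{Problem.} How much cheaper is this than computing $x$ from scratch? Does it become cheaper still if only $51\%$ of the signs are wanted? What happens when the signs are complex phases?
\end{quote}
We measure cost in the way that is customary for iterative methods, by counting products $v\mapsto Av$ and $v\mapsto A^*v$. This covers the power method, the Lanczos method, methods that read one row at a time, and any nonlinear processing in between. In this model all three questions have sharp worst-case answers. If the absolute values and the permitted spectral gap are inverse polynomial in $n$ (see \S 2.2), then the number of products is, to leading order, as follows.
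\begin{center}
\medskip
\begin{tabular}{l|c}
known about $(|x_i|)_{i=1}^n$ & products\\ \hline
nothing & $n$\\
$b$ binary digits, $A$ real, $\log n\ll b\ll n$ & $n/b$\\
exact values, $A$ real & $1$\\
exact values, $A$ complex & $n/2$
\end{tabular}
\medskip
\end{center}
Above each threshold, $x$ can be recovered completely. Below it, no algorithm achieves a nontrivial correlation with the truth.

The upper bounds are easy to explain. A product $(A-\lambda I)^*g$ is a vector orthogonal to $x$, so it gives one linear equation for $\eps$. A real equation accurate to $b$ digits is worth $b$ signs, and a complex equation is worth two phases. The difficulty is to show that nothing better can be done. A product is a whole vector, queries are adaptive, and an algorithm can keep amplifying $x$ and forcing the prescribed absolute values onto its iterates. We construct matrices for which all of this is useless.

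There are several related lines of work. Lower bounds on matrix-vector products are due to Simchowitz, El Alaoui \& Recht \cite{ser} for leading eigenvectors and to Sun, Woodruff, Yang \& Zhang \cite{swyz} for testing the rank; see \cite{cemmu,dem} for recent results on linear systems. The closest work is that of Braverman, Hazan, Simchowitz \& Woodworth \cite{bhsw}. They proved that computing an extremal eigenvector from scratch takes a linear number of products, and we use their description of a Wishart matrix after adaptive queries. In their hard instance the eigenvector is uniform on the sphere and the algorithm is told nothing about it. We are not aware of an earlier bound of this kind for algorithms that know the $|x_i|$.

Once the problem has been reduced to random linear equations, we are on familiar ground. Counting digits or dimensions is a standard principle in compressed sensing \cite{wv} and phase retrieval \cite{bce}. Abrupt thresholds for estimation appear in \cite{rxz}, and second moment bounds of the type we use appear in \cite{bmvvx}. Finding a sign vector from few very accurate equations by lattice reduction goes back to Lagarias \& Odlyzko \cite{lo} and Frieze \cite{frieze}; see also \cite{ahss,gkz,zswb}. The new ingredient is the reduction itself, Theorem \ref{thm:sim}. Its hard instance, a matrix of low rank plus a small perturbation, is reminiscent of the lossy matrices of lattice cryptography \cite{gkpv}, but no computational assumption is involved.

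\section{Results}
\subsection{Summary.} The results are arranged as follows.
\begin{enumerate}
\item \S 2.2 fixes the model and \S 2.3 describes Algorithm 1.
\item Theorem \ref{thm:real} in \S 2.4 shows that, for real matrices, Algorithm 1 uses the optimal number of products to leading order, even for $51\%$ of the signs.
\item Algorithm 1 involves an exhaustive search. Algorithm 2 in \S 2.5 runs in polynomial time but needs more digits.
\item \S 2.6 treats complex matrices.
\item \S 2.7 states the reduction behind all the lower bounds.
\item \S 3 contains examples and \S 4 contains the proofs.
\end{enumerate}

\subsection{The setting.} Let $\F$ be $\R$ or $\C$. We assume that $n$ exceeds an absolute constant, and $C$ denotes absolute constants. Fix a unit vector $a\in\R^n$ with positive entries and a number $\gamma$, where
\begin{equation}\label{eq:par}
\alpha=\min_i a_i,\qquad 0<\gamma\le\alpha^2n^{-16},\qquad \ell=\log_2(1/\gamma).
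\end{equation}
An \emph{instance with $b$ digits} consists of $A\in\F^{n\times n}$ and $\lambda\in\F$ such that $Ax=\lambda x$ for a unit vector $x$ and
$$\|A\|\le1,\qquad \sigma_{n-1}(A-\lambda I)\ge\gamma,\qquad \max_i\big||x_i|-a_i\big|\le2^{-b}.$$
Here $\sigma_1\ge\dots\ge\sigma_n$ are the singular values. For Hermitian $A$, the middle condition says that the other eigenvalues are at distance at least $\gamma$ from $\lambda$. The instance is \emph{exact} if $|x_i|=a_i$ for all $i$. We write $x_i=\eps_i|x_i|$, so $\eps$ is defined up to a global sign or phase. The main case is the one in which $\alpha$ and $\gamma$ are inverse polynomial, so that $\ell=O(\log n)$.

An \emph{algorithm} knows $a,\lambda,b,\gamma$ and may ask for $Av$ or $A^*v$ for vectors $v$ of its choice. The answers are exact. Its queries and its output are arbitrary measurable functions of the earlier answers and of a random seed.

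\subsection{Algorithm 1.} Let $\F=\R$ and let $1\le q\le n$ be the number of products.
\begin{quote}
\textbf{Algorithm 1.} Draw a standard Gaussian matrix $G\in\R^{n\times q}$.
\begin{enumerate}
\item Use $q$ products with $A^T$ to form
$$Z=G^T(A-\lambda I)\diag(a).$$
\item Return a vector $z\in\{-1,1\}^n$ minimizing $\|Zz\|$.
\end{enumerate}
\end{quote}

\subsection{The Theorem: each digit buys one sign per product.}
\begin{thm}[Main Result]\label{thm:real} Let $\F=\R$, assume \eqref{eq:par} and let $3\ell\le b<\infty$.
\begin{enumerate}
\item On every instance with $b$ digits, Algorithm 1 with
$$q=\left\lceil\frac{n}{b-2\ell}\right\rceil$$
returns $\pm\eps$ with probability at least $1-2/n$.
\item If
$$q\le\frac{n}{b+\ell}-2,$$
then there is a distribution on instances with $b$ digits under which the output $\hat\eps\in\{-1,1\}^n$ of every algorithm using $q$ products satisfies
$$\E\left(\frac{\langle\hat\eps,\eps\rangle}{n}\right)^2\le\frac{C}{\sqrt n}.$$
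These instances are symmetric and positive semidefinite, with $\lambda=\|A\|=1$.
\end{enumerate}
\end{thm}
In the second case, the probability that $\hat\eps$ agrees with $\eps$ or with $-\eps$ in $51\%$ of the coordinates is $O(n^{-1/2})$. For $\ell\ll b\ll n$ both bounds are $(1+o(1))n/b$. Thus $51\%$ of the signs cost as much as all of them, including the leading constant. For $b\ge n+2\ell$, and in particular for exact absolute values, one product suffices.

\subsection{Algorithm 2.} Given more digits, the search can be replaced by lattice reduction.
\begin{quote}
\textbf{Algorithm 2.} Form $Z$ as in Algorithm 1.
\begin{enumerate}
\item Round the entries of $2^bZ$ to the nearest integers to get $\widetilde Z$.
\item Apply the LLL algorithm \cite{lll} to the lattice $\{(z,\widetilde Zz):z\in\mathbb Z^n\}$.
\item If $(z,\widetilde Zz)$ is the first vector of the reduced basis, return the signs of $z$.
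\end{enumerate}
\end{quote}
\begin{thm}\label{thm:lll} Let $\F=\R$, assume \eqref{eq:par}, and let $1\le q\le n$ and $3n^2/q+2\ell\le b<\infty$. On every instance with $b$ digits, with probability at least $1-3/n$, Algorithm 2 returns $\pm\eps$ and its last two steps take a number of bit operations polynomial in $n$ and $b$.
\end{thm}

\subsection{The complex case.} For complex matrices, no amount of precision saves more than a factor of two.
\begin{thm}\label{thm:complex} Let $\F=\C$ and assume \eqref{eq:par}.
\begin{enumerate}
\item There is an algorithm using $\lceil n/2\rceil$ products which, on every exact instance, almost surely recovers $x$ up to a global phase.
\item If $0<\delta<1/2$ and $q\le(1/2-\delta)n-3$, then there is a distribution on exact instances under which the vector of phases $\hat\eps$ returned by any algorithm using $q$ products satisfies
$$\E\left|\frac{\langle\hat\eps,\eps\rangle}{n}\right|^2\le\frac{C}{\delta\, n^{1/4}}.$$
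These instances are Hermitian and positive semidefinite, with $\lambda=\|A\|=1$.
\end{enumerate}
\end{thm}

\subsection{Products are no better than random equations.} A standard Gaussian matrix has independent centered entries with $\E|g|^2=1$. Complex Gaussians are always circularly symmetric.

Let $q\le n-3$, and put $m=q+2$ and $\tau=n^{-5}$. Let $f_1,\dots,f_{n-1}\in\F^n$ be independent centered Gaussian vectors with a common covariance matrix $\Sigma$, and let $F$ be the matrix with rows $f_1^*,\dots,f_m^*$. Let $W=XX^*$, where $X$ is an independent standard Gaussian $m\times(m+1)$ matrix. Define
$$M_0=F^*WF\qquad\mbox{and}\qquad M_1=M_0+\tau\sum_{i=m+1}^{n-1}f_if_i^*.$$
\begin{thm}\label{thm:sim} For every $\Sigma$ and every algorithm using $q$ products, even one that knows $\Sigma$, the laws of the output on $M_0$ and on $M_1$ are at total variation distance at most $1/n$.
\end{thm}
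To interpret this, take $\Sigma=I-xx^*$. The kernel of $M_1$ is then spanned by $x$, and its gap is inverse polynomial with high probability (Lemma \ref{lem:gap}). On the other hand, $M_0$ can be built by anyone who is given $q+2$ Gaussian vectors orthogonal to $x$. Whatever is known about $x$ in advance, $q$ adaptive products with $M_1$ can therefore be simulated from $q+2$ random equations.

\section{Examples}
\subsection{No absolute values.} For comparison, suppose only $\lambda$ is known. Then $n-1$ random products determine $x$. Conversely, for $q\le n-3$ there is a distribution on matrices of norm 1 and gap at least $n^{-16}$ under which every unit vector $\hat x$ computed from $q$ products satisfies
\begin{equation}\label{eq:scratch}
\E|\langle\hat x,x\rangle|^2\le\frac{1}{n-q-2}+\frac6n.
\end{equation}
This is a version of the lower bound in \cite{bhsw}. It is proved in \S 4.6.

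\subsection{Flat eigenvectors.} Let $\F=\R$, $a_i=n^{-1/2}$ and $\gamma=n^{-17}$, so that $\ell=17\log_2n$. With $b=3\ell$ digits the number of products is of order $n/\log n$, and fewer digits cannot help. At logarithmic precision the absolute values thus save only a logarithmic factor. With $b=\sqrt n$ digits the number is $(1+o(1))\sqrt n$.

\subsection{Large entries and large eigenvalues.} It is suggested in \cite{sw} that the problem should be easier when a few entries dominate, or when $|\lambda|$ is large. Neither property alone changes the worst-case threshold for finding the signs. Theorem \ref{thm:real} holds for every profile $a$, which enters only through $\ell$, and its hard instances have $\lambda=\|A\|$.

\section{Proof}
The argument has three parts. We first show that a nearly square Wishart matrix of corank one cannot be told apart from a small shift of itself (Lemma \ref{lem:shift}). Applying this to one vector $f_i$ at a time gives Theorem \ref{thm:sim}. We then turn $M_1$ into an instance (Lemma \ref{lem:gap}) and bound what can be learned from random equations (Lemmas \ref{lem:second} and \ref{lem:tail}), which proves the lower bounds. The upper bounds come last. Throughout, $\beta=1$ if $\F=\R$ and $\beta=2$ if $\F=\C$.

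\subsection{Lemma 1: a small shift is invisible.}
\begin{lemma}\label{lem:shift} Let $d=q+3$ and $B=G^*G$, where $G$ is a standard Gaussian $(d-1)\times d$ matrix. For every $\tau>0$ and every algorithm using $q$ products, the laws of the output on $B$ and on $B+\tau I$ are at total variation distance at most $\tau d^3/2$.
\end{lemma}
\begin{proof} We may fix the random seed. We may also assume that the queries $v_1,\dots,v_q$ are orthonormal: replace each query by its normalized component orthogonal to the earlier ones, or by a new direction if that component vanishes. The original answers follow by linearity. Let $V$ have columns $v_j$, and put
$$R=BV,\qquad H=V^*R,\qquad K=(I-VV^*)R.$$

\emph{Step 1: the law of the next answer.} We run the Gram--Schmidt process on the queries, with respect to the form defined by $B$. Starting from $L_0=I$, set
$$w_j=L_{j-1}v_j,\qquad y_j=Bw_j,\qquad p_j=w_j^*Bw_j,\qquad L_j=L_{j-1}-\frac{w_jy_j^*}{p_j}.$$
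The $w_j$ are $B$-orthogonal and $w_j-v_j$ lies in the span of the earlier queries. Hence
\begin{equation}\label{eq:gs}
\det H=\prod_jp_j,\qquad VH^{-1}V^*=\sum_j\frac{w_jw_j^*}{p_j},\qquad RH^{-1}R^*=\sum_j\frac{y_jy_j^*}{p_j}.
\end{equation}
The matrix $L_j$ is determined by the first $j$ answers, and so is $Bv_{j+1}-y_{j+1}$.

Let $E_j$ be the orthogonal complement of $v_1,\dots,v_j$. We claim that, given the first $j$ answers, $BL_j$ has the law of $G_j^*G_j$. Here $G_j$ is a standard Gaussian map from $E_j$ to $\F^{d-1-j}$, extended by zero on $E_j^\perp$. This is the observation of \cite{bhsw}; we recall the proof. It is true for $j=0$. Assume it for $j$ and put $g=G_jv_{j+1}$. Then $y_{j+1}=G_j^*g$, so
\begin{equation}\label{eq:y}
p_{j+1}=\|g\|^2,\qquad y_{j+1}=p_{j+1}v_{j+1}+\sqrt{p_{j+1}}\,h_{j+1},
\end{equation}
where $h_{j+1}$ is the projection of $G_j^*g/\|g\|$ onto $E_{j+1}$. Moreover,
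$$BL_{j+1}=G_j^*\left(I-\frac{gg^*}{\|g\|^2}\right)G_j.$$
The restriction of $G_j$ to $E_{j+1}$ is independent of $g$. Given $g$, its components along $g$ and orthogonal to $g$ are independent standard Gaussians. So $p_{j+1}$, $h_{j+1}$ and $BL_{j+1}$ are conditionally independent, $h_{j+1}$ is standard Gaussian in $E_{j+1}$, and the claim holds for $j+1$.

\emph{Step 2: the density of the answers.} The density of $p_{j+1}$ is proportional to $p^{\beta(d-1-j)/2-1}e^{-\beta p/2}$, and $E_{j+1}$ has dimension $d-1-j$. By \eqref{eq:y}, the conditional density of $y_{j+1}$ on $\R v_{j+1}\oplus E_{j+1}$ is a constant multiple of
$$p^{-1}\exp\left(-\frac{\beta\|y\|^2}{2p}\right),\qquad p=v_{j+1}^*y>0.$$
We multiply these densities and use \eqref{eq:gs} together with $R^*R=H^2+K^*K$. This shows that the answers have the joint density
$$\varphi(V,R)=\frac{c}{\det H}\exp\left(-\frac\beta2\tr H-\frac\beta2\tr(H^{-1}K^*K)\right)1_{H\succ0},$$
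where $c$ depends only on $d$ and $\beta$.

The reference measure here is iterated Lebesgue measure. Given the earlier answers $r_1,\dots,r_j$, the next one ranges over the real affine space
$$\{r:\ v_{j+1}^*r\in\R\ \mbox{ and }\ v_i^*r=r_i^*v_{j+1}\mbox{ for }i\le j\}.$$
This space does not change if each $r_i$ is replaced by $r_i+\tau v_i$, and it is invariant under translation by $\tau v_{j+1}$. An algorithm run on $B+\tau I$ is also an algorithm run on $B$, which adds $\tau v_j$ to its answers. Its answers $R'$ on $B+\tau I$ therefore have density $\varphi(V,R'-\tau V)$ with respect to the same reference measure.

\emph{Step 3: no algorithm gets close to the kernel.} We show that $\E\tr H^{-1}\le d^3/4$ for every algorithm. By \eqref{eq:y},
$$L_{j+1}=L_j(I-v_{j+1}v_{j+1}^*)-\frac{w_{j+1}h_{j+1}^*}{\sqrt{p_{j+1}}}.$$
For $j<q$ we have $\E\,p_{j+1}^{-1}=1/(d-1-j-2/\beta)\le1/(d-j-3)$. Conditionally on the first $j$ answers, $h_{j+1}$ is centered, and thus
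$$\E\|L_{j+1}\|_F^2\le\|L_j\|_F^2-\|w_{j+1}\|^2+\frac{d-j-1}{d-j-3}\|w_{j+1}\|^2\le\frac{d-j-1}{d-j-3}\|L_j\|_F^2.$$
The last step uses $\|w_{j+1}\|\le\|L_j\|_F$. Since $\|L_0\|_F^2=d$, the product telescopes to
$$\E\|L_j\|_F^2\le\frac{d^3}{(d-j-1)(d-j-2)}.$$
Now \eqref{eq:gs} gives
$$\E\tr H^{-1}=\sum_{j=0}^{q-1}\E\frac{\|w_{j+1}\|^2}{p_{j+1}}\le d^3\sum_{i\ge1}\frac{1}{i(i+1)(i+2)}=\frac{d^3}{4}.$$

\emph{Step 4: comparison.} Run the algorithm on $B+\tau I$, and keep the notation $R=BV$ and $H=V^*BV$. Passing from $R$ to $R+\tau V$ replaces $H$ by $H+\tau I$ and leaves $K$ unchanged. Since $(H+\tau I)^{-1}\preceq H^{-1}$,
$$\frac{\varphi(V,R+\tau V)}{\varphi(V,R)}\ge\frac{\det H}{\det(H+\tau I)}e^{-q\tau}\ge1-\tau\tr H^{-1}-q\tau.$$
The total variation distance between the two laws of the answers is therefore
$$\E\left(1-\frac{\varphi(V,R+\tau V)}{\varphi(V,R)}\right)_+\le\tau\left(\frac{d^3}{4}+q\right)\le\frac{\tau d^3}{2}.\qedhere$$
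\end{proof}

\subsection{Proof of Theorem \ref{thm:sim}}
\begin{proof} The Wishart matrix $W$ has a density proportional to $(\det W)^{\beta-1}e^{-\beta\tr W/2}$ on the positive definite cone. The density of $W+\tau I$ is thus at most $e^{m\tau}$ times that of $W$, which gives
\begin{equation}\label{eq:W}
d_{TV}(W,W+\tau I)\le1-e^{-m\tau}\le m\tau.
\end{equation}
We interpolate between $M_0$ and $M_1$ by the matrices
$$N_j=M_0+\tau\sum_{i=m+1}^jf_if_i^*,\qquad m\le j\le n-1.$$
Fix $j>m$ and put $d=m+1=q+3$. Let $F_+$ be the $d\times n$ matrix obtained by appending the row $f_j^*$ to $F$, and let $S=N_{j-1}-M_0$. Then
$$N_{j-1}=F_+^*(W\oplus0)F_++S,\qquad N_j=F_+^*(W\oplus\tau)F_++S,$$
and $F_+,W,S$ are independent.

The rows of $F_+$ are independent centered Gaussians with a common covariance. So we may replace $F_+$ by $OF_+$, where $O$ is an independent Haar orthogonal or unitary matrix, without changing either law. Now hand $F_+$ and $S$ to the algorithm, but not $O$. A product with $N_{j-1}$ or $N_j$ can then be computed from one product with
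$$B=O^*(W\oplus0)O\qquad\mbox{or}\qquad B'=O^*(W\oplus\tau)O,$$
respectively, and these matrices are independent of $(F_+,S)$.

The matrix $B$ is unitarily invariant and has the same eigenvalues as $X^*X$. Hence it has the law considered in Lemma \ref{lem:shift}. By \eqref{eq:W}, the law of $B'$ is within $m\tau$ of that of
$$O^*((W+\tau I)\oplus\tau)O=B+\tau I.$$
By Lemma \ref{lem:shift}, the laws of the output on $N_{j-1}$ and on $N_j$ differ by at most $\tau d^3/2+m\tau\le\tau n^3$. Summing over $j$ gives $\tau n^4=1/n$.
\end{proof}

\subsection{Lemma 2: the gap.} From now on the covariance is
$$\Sigma_u=I-(1-s^2)uu^*,\qquad \|u\|=1,\quad 0\le s\le1.$$
In other words, each $f_i$ is orthogonal to $u$ up to an error of size $s$.
\begin{lemma}\label{lem:gap} With probability at least $1-5/n$, we have $\|M_1\|\le n^6$ and $\sigma_{n-1}(M_1)\ge n^{-10}$, and the kernel of $M_1$ is spanned by a vector $z$ with $\|z-u\|\le sn^{7/2}$.
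\end{lemma}
\begin{proof} Let $\widetilde F$ have rows $f_1^*,\dots,f_{n-1}^*$, so that $M_1=\widetilde F^*(W\oplus\tau I)\widetilde F$. The restriction $\Gamma$ of $\widetilde F$ to $u^\perp$ is a square standard Gaussian matrix. Each of the following five statements fails with probability at most $1/n$:
$$\tr W\le n^3,\quad\|\widetilde F\|_F^2\le n^3,\quad\|\widetilde Fu\|\le sn,\quad W\succeq\tau I,\quad\|\Gamma^{-1}\|^2\le n^5.$$
The first three follow from Markov's inequality and the fourth from \eqref{eq:W}. For the fifth, $\|\Gamma^{-1}\|_F^2$ is the sum of the inverse squared distances from each row to the span of the others. Each such distance is the modulus of a standard Gaussian, so it is smaller than $n^{-2}$ with probability at most $n^{-2}$.

When all five hold, $\|M_1\|\le n^6$ and $\sigma_{n-1}(M_1)\ge\tau\sigma_{n-1}(\widetilde F)^2\ge\tau n^{-5}$. The vector $z=u-\Gamma^{-1}\widetilde Fu$ lies in the kernel.
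\end{proof}

\subsection{Lemma 3: what random equations reveal.}
\begin{lemma}\label{lem:second} Let $u$ be a random unit vector, $u'$ an independent copy and $T=|\langle u,u'\rangle|$. Given $u$, let $f_1,\dots,f_m$ be independent centered Gaussians with covariance $\Sigma_u$. Every unit vector $\hat u$ computed from $F$ and independent randomness satisfies
$$\left(\E|\langle\hat u,u\rangle|^2\right)^2\le\E\left[T^2\left(1-(1-s^2)^2T^2\right)^{-\beta m/2}\right].$$
\end{lemma}
\begin{proof} Let $\Phi(F)$ be the average of $\hat u\hat u^*$ over the independent randomness. It takes values in the compact convex set $\mathcal D$ of positive semidefinite matrices of trace 1. We bound $\E\,u^*\Phi(F)u$ for every measurable $\mathcal D$-valued $\Phi$.

Suppose first that $s>0$. Let $\E_0$ refer to a standard Gaussian $F$, and let $\Lambda_u(F)$ be the likelihood ratio of covariance $\Sigma_u$ against covariance $I$. A Gaussian integral gives
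$$\E_0\Lambda_u\Lambda_{u'}=\det\big(I-(I-\Sigma_u)(I-\Sigma_{u'})\big)^{-\beta m/2}=\left(1-(1-s^2)^2T^2\right)^{-\beta m/2}.$$
Put $\Psi(F)=\E_u[\Lambda_u(F)uu^*]$. Since $\|\Phi\|_F\le1$, the Cauchy--Schwarz inequality gives
$$\left(\E\,u^*\Phi u\right)^2=\left(\E_0\tr\Phi\Psi\right)^2\le\E_0\|\Psi\|_F^2=\E_{u,u'}\left[T^2\,\E_0\Lambda_u\Lambda_{u'}\right],$$
which is the claim.

Now let $s=0$. The bounds for $s>0$ are no larger than the claimed bound for $s=0$. Writing $f_i=g_i-(1-s)uu^*g_i$ with standard Gaussian $g_i$ and letting $s\to0$ therefore proves the claim for continuous $\Phi$. A measurable $\Phi$ can be approximated by continuous maps in $L^2$ of the law of $F$. These can be made $\mathcal D$-valued by composing with the nearest point projection onto $\mathcal D$.
\end{proof}

\subsection{An inequality for random phases.} The threshold $n/2$ comes from the exponent in the next estimate.
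\begin{lemma}\label{lem:tail} Let $T=n^{-1}|\sum_{j=1}^ne^{i\theta_j}|$ with independent uniform angles $\theta_j$. For $0\le t<1$,
$$\Pp(T\ge t)\le C\sqrt n\,(1-t^2)^{(n-1)/2}.$$
\end{lemma}
\begin{proof} Let $I_0(r)=\E e^{r\cos\theta}$ and $\mu(r)=I_0'(r)/I_0(r)$. Then $\mu(r)$ is the mean of $\cos\theta$ under the density proportional to $e^{r\cos\theta}$. Integration by parts shows that it is also $r$ times the mean of $\sin^2\theta$ under this density. Hence $\mu(r)\le r(1-\mu(r)^2)$, a classical inequality for Bessel functions (see \cite{amos}). With $r(t)=t/(1-t^2)$ it says that $\mu(r(t))\le t$. Integrating,
$$\log I_0(r(t))\le\int_0^ty\,r'(y)\,dy=t\,r(t)+\frac12\log(1-t^2).$$
Averaging over a common rotation of the angles gives $\E I_0(nrT)=I_0(r)^n$. The function $I_0$ is increasing, and $I_0(y)\ge C^{-1}e^y(1+y)^{-1/2}$ for $y\ge0$. Markov's inequality with $r=r(t)$ yields
$$\Pp(T\ge t)\le\frac{I_0(r)^n}{I_0(nrt)}\le C\sqrt{1+nrt}\,(1-t^2)^{n/2}.$$
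It remains to note that $1+nrt\le2n/(1-t^2)$.
\end{proof}

\subsection{Proof of the lower bounds}
We use the same construction in both cases. Let $\eps$ have independent uniform signs if $\F=\R$, and independent uniform phases if $\F=\C$. Put $u=\eps/\sqrt n$ and
$$s=2^{-b-1}n^{-4}\quad\mbox{if }\F=\R,\qquad s=0\quad\mbox{if }\F=\C.$$
Draw $M_1$ with covariance $\Sigma_u$, let $D=\sqrt n\,\diag(a)$, and set
$$A=I-\alpha^2n^{-5}D^{-1}M_1D^{-1},\qquad\lambda=1.$$
We have $\|D\|^2\le n$ and $\|D^{-1}\|^2=1/(n\alpha^2)$. On the event in Lemma \ref{lem:gap}, it follows that $0\preceq A\preceq I$ and $\sigma_{n-1}(A-I)\ge\alpha^2n^{-16}\ge\gamma$.

On this event the eigenvector is $x=Dz/\|Dz\|$. Since $Du=(\eps_ia_i)_{i=1}^n$ is a unit vector,
$$\|x-Du\|\le2\|D(z-u)\|\le2sn^4.$$
In the complex case the instance is therefore exact. In the real case it has $b$ digits, and $x$ has signs $\eps$ because $2^{-b}<\alpha$. Outside the event we take $A=(Du)(Du)^*$ instead, which is an exact instance.

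On the event, each product with $A$ is computed from one product with $M_1$. We apply Theorem \ref{thm:sim} for each value of $u$ and recall that $M_0$ is a function of $F$ and of the independent matrix $W$. Lemma \ref{lem:second} with $\hat u=\hat\eps/\sqrt n$ then gives
\begin{equation}\label{eq:main}
\E\left|\frac{\langle\hat\eps,\eps\rangle}{n}\right|^2\le\frac6n+\sqrt J,\qquad J=\E\left[T^2\left(1-(1-s^2)^2T^2\right)^{-\beta m/2}\right].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:real}(2)] Here $T$ is the absolute value of an average of $n$ random signs, so $\Pp(T\ge t)\le2e^{-nt^2/2}$. By assumption $m(b+\ell)\le n$, and \eqref{eq:par} gives $\ell\ge17\log_2n$. In particular $m\le n/(17\log_2n)$. We split $J$ into three parts.

If $T\le1/2$, then $(1-T^2)^{-m/2}\le e^{mT^2}\le e^{nT^2/8}$. This range contributes at most $\E[T^2e^{nT^2/8}]\le C/n$.

If $1/2<T<1$, then $1-T^2\ge1/n$. This range contributes at most $2e^{-n/8}n^{m/2}\le2e^{-n/8}2^{n/34}\le C/n$.

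Finally, $T=1$ has probability $2^{1-n}$, and $1-(1-s^2)^2\ge s^2$. This case contributes at most
$$2^{1-n}s^{-m}=2^{1-n+m(b+1+4\log_2n)}\le2^{1-m(\ell-1-4\log_2n)}\le\frac2n.$$
Altogether $J\le C/n$, and \eqref{eq:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complex}(2)] Now $J=\E[T^2(1-T^2)^{-m}]$, with $T$ as in Lemma \ref{lem:tail}. Let $k=(n-1)/2-m$, so that $k\ge\delta n$. The derivative of $y(1-y)^{-m}$ is at most $(1+my)(1-y)^{-m-1}$. Hence
\begin{align*}
J&\le\int_0^1\Pp(T^2\ge y)\frac{1+my}{(1-y)^{m+1}}\,dy\le C\sqrt n\int_0^1(1+my)(1-y)^{k-1}\,dy\\
&\le C\sqrt n\left(\frac1k+\frac{m}{k^2}\right)\le\frac{C}{\delta^2\sqrt n},
\end{align*}
and \eqref{eq:main} completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:scratch}] Take $u$ uniform on the sphere and $s=0$. Let $A=I-n^{-6}M_1$ on the event in Lemma \ref{lem:gap}, and $A=uu^*$ otherwise, so that $x=u$. By rotation invariance, given $F$ the vector $u$ is uniform on the unit sphere of $\ker F$, which has dimension $n-m$. Every $\hat x$ computed from $F$ thus has $\E|\langle\hat x,u\rangle|^2\le1/(n-m)$. Theorem \ref{thm:sim} and Lemma \ref{lem:gap} account for the remaining $6/n$.
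\end{proof}

\subsection{Proof of the upper bounds}
Let $\F=\R$, put $M=A-\lambda I$ and $x'=\diag(a)\eps$. Then $\|M\|\le2$ and $\|x'-x\|\le\sqrt n\,2^{-b}$. For fixed $z$, the entries of $Zz$ are independent centered Gaussians with standard deviation $\|M\diag(a)z\|$. Taking $z=\eps$ and using Markov's inequality, we get
\begin{equation}\label{eq:true}
\Pp\left(\|Z\eps\|\le2n^{3/2}2^{-b}\right)\ge1-1/n.
\end{equation}

Next, let $z\in\mathbb Z^n$ satisfy $\|z\|\le2^b\gamma$, and suppose that it is not a multiple of $\eps$. Two of the integers $z_i\eps_i$ differ, so $y=\diag(a)z$ is at distance at least $\alpha/\sqrt2$ from the line $\R x'$. The point of $\R x$ nearest to $y$ is $cx$ with $|c|\le\|z\|$, and
$$\|y-cx\|\ge\|y-cx'\|-|c|\sqrt n\,2^{-b}\ge\frac{\alpha}{\sqrt2}-\sqrt n\,\gamma\ge\frac\alpha2.$$
Therefore $\|My\|\ge\alpha\gamma/2$, and for all $t>0$
\begin{equation}\label{eq:false}
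\Pp(\|Zz\|\le t)\le\left(\frac{2t}{\alpha\gamma}\right)^q.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:real}(1)] Take $t=2n^{3/2}2^{-b}$. By \eqref{eq:par}, $2t/(\alpha\gamma)\le2^{2\ell-b}/n$. Every sign vector has norm $\sqrt n\le2^b\gamma$, so \eqref{eq:false} applies to all sign vectors other than $\pm\eps$. The probability that one of them has $\|Zz\|\le t$ is at most $2^{n-q(b-2\ell)}/n\le1/n$. Together with \eqref{eq:true}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lll}] Given a basis of an integer lattice of rank $n$, the LLL algorithm finds a nonzero lattice vector at most $2^{(n-1)/2}$ times as long as the shortest one, in time polynomial in the bit size of the basis \cite{lll}. With probability at least $1-1/n$ we have $\|G\|_F^2\le n^3$, and then the entries of $\widetilde Z$ have $O(b)$ bits.

The rounding error satisfies $\|\widetilde Z-2^bZ\|\le n/2$. On the event in \eqref{eq:true}, the lattice vector $(\eps,\widetilde Z\eps)$ has length at most $4n^{3/2}$. The vector $(z,\widetilde Zz)$ found by LLL then has length at most $2^n$, which implies
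$$\|z\|\le2^n\le2^b\gamma\qquad\mbox{and}\qquad\|Zz\|\le n2^{n-b}.$$
There are at most $2^{n(n+2)}$ integer vectors of norm at most $2^n$. By \eqref{eq:false} and \eqref{eq:par}, the probability that one of them satisfies the second inequality without being a multiple of $\eps$ is at most
$$2^{n(n+2)}\,2^{-q(b-n-2\ell)}\le2^{n(n+2)-2n^2}\le1/n.$$
So, with probability at least $1-3/n$, the vector $z$ is a nonzero multiple of $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complex}(1)] Let $q=\lceil n/2\rceil$ and form $Z=G^*(A-\lambda I)\diag(a)$ with a standard Gaussian $G\in\C^{n\times q}$. Normalize $\eps_1=1$, and consider the torus of all $z\in\C^n$ with $|z_i|=1$ and $z_1=1$. It has real dimension $n-1$ and contains $\eps$, which solves $Z\eps=0$.

For any other point $z$ of the torus, $(A-\lambda I)\diag(a)z\neq0$. Thus $G\mapsto Zz$ is a real-linear map onto $\C^q$. The pairs $(z,G)$ with $z\ne\eps$ and $Zz=0$ therefore form a smooth manifold of real dimension
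$$(n-1)+2nq-2q<2nq,$$
whose projection to $\C^{n\times q}$ has measure zero. Almost surely $\eps$ is the only solution of $Zz=0$ on the torus, and the algorithm returns it.
\end{proof}

\subsection{A look at what remains.} Our lower bounds concern the worst case and matrices accessed through products. They leave room for larger gains on special matrices, and they do not bound the running time of algorithms that read all the entries.

Two questions remain within this model. The first concerns the gap. We did not optimize the exponent in \eqref{eq:par}, but some restriction is necessary, since the Lanczos method beats $n/b$ when the gap is large. We do not know whether the absolute values can improve on its dependence on the gap in that regime.

The second concerns running time. Theorem \ref{thm:real} needs $qb$ of order $n$, whereas Algorithm 2 needs $qb$ of order $n^2$. The matrix $M_0$ is easy to compute from $F$. By Theorem \ref{thm:sim}, a polynomial time algorithm between these two ranges would also find a planted sign vector from $q+2$ Gaussian equations with noise of size $2^{-b-1}n^{-4}$. This is a random subset sum problem, and we know of no polynomial time method for it when $q$ is small compared to $n$ and $qb$ is polynomially smaller than $n^2$.

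\begin{thebibliography}{99}
\bibitem{amos} D. E. Amos, Computation of modified Bessel functions and their ratios, Math. Comp. 28 (1974).
\bibitem{ahss} A. Andoni, D. Hsu, K. Shi and X. Sun, Correspondence retrieval, COLT 2017.
\bibitem{bce} R. Balan, P. Casazza and D. Edidin, On signal reconstruction without phase, Appl. Comput. Harmon. Anal. 20 (2006).
\bibitem{bmvvx} J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu, Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization, IEEE Trans. Inform. Theory 64 (2018).
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, COLT 2020, arXiv:1911.02212.
\bibitem{cemmu} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
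\bibitem{frieze} A. Frieze, On the Lagarias--Odlyzko algorithm for the subset sum problem, SIAM J. Comput. 15 (1986).
\bibitem{gkz} D. Gamarnik, E. K{\i}z{\i}lda\u{g} and I. Zadik, Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection, IEEE Trans. Inform. Theory 67 (2021).
\bibitem{gkpv} S. Goldwasser, Y. Kalai, C. Peikert and V. Vaikuntanathan, Robustness of the learning with errors assumption, ICS 2010.
\bibitem{lo} J. Lagarias and A. Odlyzko, Solving low-density subset sum problems, J. ACM 32 (1985).
\bibitem{lll} A. K. Lenstra, H. W. Lenstra and L. Lov\'asz, Factoring polynomials with rational coefficients, Math. Ann. 261 (1982).
\bibitem{rxz} G. Reeves, J. Xu and I. Zadik, The all-or-nothing phenomenon in sparse linear regression, COLT 2019.
\bibitem{ser} M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, STOC 2018.
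\bibitem{sw} S. Steinerberger and H.-T. Wu, Eigenvector phase retrieval: recovering eigenvectors from the absolute value of their entries, arXiv:2109.11143.
\bibitem{swyz} X. Sun, D. Woodruff, G. Yang and J. Zhang, Querying a matrix through matrix-vector products, ICALP 2019.
\bibitem{wv} Y. Wu and S. Verd\'u, R\'enyi information dimension: fundamental limits of almost lossless analog compression, IEEE Trans. Inform. Theory 56 (2010).
\bibitem{zswb} I. Zadik, M. J. Song, A. Wein and J. Bruna, Lattice-based methods surpass sum-of-squares in clustering, COLT 2022.
\end{thebibliography}

\end{document}
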